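# The limits of discrimination of extreme undersmoothing by function space norms in spline smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukas (2014) showed that the Sobolev error is much less likely than the prediction error to rate the interpolating spline as nearly optimal. We ask how much better any other norm can be. The setting is spline or thin-plate smoothing of order $m$ on the $d$-dimensional cube, with normal errors. We bound the probability of failure from below for every Banach norm on a space continuously embedded in $L_2$, in terms of the rate of convergence of its minimum risk. The bound holds for quasi-uniform designs, given a lower bound on the bias. Explicit norms show that its exponent is sharp for grid designs, when the regression function is smooth in the interior and the bias has an exact power order. The resulting trade-off curve has a jump. For a grid design and a nonzero smooth function of compact support, the Sobolev error lies on this curve if and only if $m>d$. In this sense it cannot be improved for cubic splines, but it can for the usual bivariate thin-plate spline.

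## 1. Introduction

Suppose that a function $f$ on $\Omega=(0,1)^d$ is to be recovered from observations
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
For an integer $m>d/2$, the smoothing spline $f_\lambda$ minimizes
$$n^{-1}\sum_{i=1}^n(y_i-g(x_i))^2+\lambda J(g),\qquad J(g)=\sum_{|\beta|=m}\frac{m!}{\beta!}\int (D^\beta g)^2 .$$
The integral may be taken over $\Omega$ or, for thin-plate splines, over $\mathbb R^d$. When $d=1$, both choices give the natural spline of degree $2m-1$. The extreme members of the family are the interpolating spline $f_0$ and the least squares polynomial $f_\infty$.

Estimates are usually compared by the prediction error $T(\lambda)=n^{-1}\sum_i(f_\lambda(x_i)-f(x_i))^2$. Marron and Tsybakov (1995) pointed out that errors of this kind can disagree with visual judgment. Lukas (2014) found that $T$ may fail even to separate $f_0$ from a good estimate. He measured this by the probability that the error of $f_0$ is within a constant factor of the minimum risk. He then showed that this probability decays much faster for the Sobolev error, which includes the $m$th derivative. This leaves open whether some other criterion is better still.

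We study this question for all function space norms at once. Call $X$ *admissible* if it is a Banach space, continuously embedded in $L_2(\Omega)$, that contains $f$ and the splines for all large sample sizes. The norm must not change with $n$, but it may be tailored to $f$, to the error variance and to the sequence of designs. Sobolev, Hölder and Besov spaces in $L_2(\Omega)$ qualify whenever they contain these functions. For a fixed $D>1$, let
$$R_X=\min_{0\le\lambda\le\infty}E\|f_\lambda-f\|_X^2,\qquad P_X=\Pr\big(\|f_0-f\|_X^2\le D R_X\big).$$
Thus $P_X$ is Lukas's measure. We describe a criterion by the two exponents
$$\alpha(X)=\liminf_{n\to\infty}\frac{-\ln R_X}{\ln n},\qquad \gamma(X)=\liminf_{n\to\infty}\frac{-2\ln P_X}{n\ln n}.\tag{1}$$

A large $\gamma$ means good discrimination of extreme undersmoothing. A large $\alpha$ is needed for the criterion to be useful in estimation. Indeed, a curve with criterion value $O(R_X)$ has squared $L_2$ error $O(R_X)$, and the curve $f+R_X^{1/2}$ shows that no more can be inferred. Also, unless $f$ is a polynomial of degree below $m$, the risk of $f_\infty$ exceeds the minimum by a factor of order $1/R_X$. So $\alpha$ also measures the discrimination of extreme oversmoothing. Our aim is to find the largest $\gamma$ compatible with a given $\alpha$.

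The related results that we know of concern specified norms. Rates in Sobolev norms are given by Cox (1984), Utreras (1988) and Fischer and Steinwart (2020). Inconsistency of interpolation is proved by Rakhlin and Zhai (2019), Yang (2025) and Karhadkar et al. (2026), and Zhou et al. (2023) compare its prediction risk with the optimal risk. None of these works optimizes over the criterion. Our main argument is closer to the inverse theorems of approximation theory (DeVore and Lorentz, 1993; for kernels, Wenzel, 2026). Those theorems deduce the smoothness of a function from a rate of convergence, whereas we deduce a bound on the strength of an unknown norm.

Section 2 gives two lower bounds on $P_X$ for normal errors and quasi-uniform designs, under a bias condition. Section 3 shows, for grid designs and under further conditions on $f$, that together they give the exact trade-off. Section 4 locates the Sobolev error relative to this trade-off when $f$ is smooth and compactly supported. In all the asymptotic results, $f$ and the error variance are fixed.

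## 2. General criteria and discrimination of extreme undersmoothing

### 2.1. Illustration of the problem

We begin informally, with cubic splines. Adding derivatives to the criterion makes $f_0$ look worse, but it also slows the convergence of the minimum risk.

There appears to be a way of avoiding this cost. The jump of $f_\lambda'''$ at $x_i$ is $(y_i-f_\lambda(x_i))/(n\lambda)$, which is very small for a good estimate. For the interpolating spline the jump is typically of order $n^3$. One could therefore add a norm of the jumps to the $L_2$ norm.

However, the jumps can be removed by an arbitrarily small rounding of the curve, and the resulting norm is not complete. We will see that a complete norm gains nothing from this device until $\alpha$ has fallen to a critical value. At that value it obtains the full gain.

### 2.2. Asymptotic analysis of general criteria

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\Omega)$. Let $\langle z,z'\rangle_n=n^{-1}\sum z_iz_i'$, with norm $\|\cdot\|_n$. Where a vector is required, a function stands for its values at the design points.

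Let $Sz$ be the spline interpolating $z\in\mathbb R^n$, and define the symmetric matrix $K$ by $\langle Kz,z\rangle_n=J(Sz)$. Then
$$f_\lambda=SAy,\qquad A=A(\lambda)=(I+\lambda K)^{-1}.$$
The symbols $\lesssim$ and $\asymp$ denote bounds, for all large $n$, with constants independent of $n$ and $\lambda$. The letters $c$ and $C$ denote such positive constants.

**Assumption A1.** The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption A2.** The sample size is $n=\nu^d$, where $\nu$ runs through all large integers. The design points lie in $\overline\Omega$ and are at least $c/\nu$ apart, and each point of $\Omega$ is within $C/\nu$ of one of them.

**Assumption A3.** The function $f$ belongs to $W=W^{m,2}(\Omega)$. For some $p\in[1,2]$,
$$b^2(\lambda):=\|(I-A)f\|_n^2\gtrsim\lambda^p\qquad\text{for } n^{-2m/(2mp+d)}\le\lambda\le1.$$

**Remark 1.** Assumption A3 is a one-sided form of the bias assumption in Lukas (2014). It holds with $p=2$ for every $f\in W$ that is not a polynomial of degree below $m$. If $f\in C_c^\infty(\Omega)$, then also $b^2(\lambda)\lesssim\lambda^2$. Both facts are verified in the Appendix. Values $p<2$ allow for boundary effects (Rice and Rosenblatt, 1983).

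Put
$$s=mp,\qquad t_*=2m-\frac d2,\qquad t(a)=\frac{s(1-a)}a,\qquad a_0=\frac{2s}{2s+d},\qquad a_*=\frac s{s+t_*}.$$
Then $a_*<a_0$, $t(a_0)=d/2$ and $t(a_*)=t_*$. Define
$$\Gamma(a)=\begin{cases}\dfrac{4m}d-\dfrac{2a}p,&0<a\le a_*,\\[2ex] a-1+\dfrac{2t(a)}d,&a_*<a\le a_0.\end{cases}\tag{2}$$
Both branches are strictly decreasing. At $a_*$ there is a downward jump of size $2-a_*(1+2/p)$, which is positive because $s+2m>d$.

The first bound applies to every criterion, including those that depend on $n$ or are not norms.

**Theorem 1.** *Suppose that A1 and A2 hold and $f\in W$. Let $\Lambda\ge0$ be any measurable function of the vector of fitted values. Then, for $0\le\lambda<\infty$,*
$$\Pr\big(\Lambda(y)\le D\,E\Lambda(Ay)\big)\ge\Big(1-\frac1D\Big)\det A(\lambda)\,\exp\Big(-\frac{n\lambda J(f)}{4\sigma^2}\Big).\tag{3}$$
*If $\lambda\lesssim n^{-a/p}$, where $0<a\le a_0$, the right-hand side is at least $(c\,n^{2a/p-4m/d})^{n/2}$.*

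**Proof.** See the Appendix.

Taking $\lambda$ to minimize the risk gives the first branch of (2). For $a>a_*$, completeness forces a stronger bound.

**Theorem 2.** *Suppose that A1–A3 hold, $X$ is admissible, and $R_X\lesssim n^{-a}$ for some $a\in(a_*,a_0]$. Then, with $t=t(a)$,*
$$E\|S\varepsilon\|_X^2\lesssim n^{2t/d-1}\qquad\text{and}\qquad P_X\ge\big(c\,R_X\,n^{1-2t/d}\big)^{n/2}.\tag{4}$$

**Proof.** See the Appendix.

The proof expands the interpolated noise $S\varepsilon$ in a series of optimally smoothed splines belonging to a sequence of other sample sizes. The bound on $R_X$ controls every term, and completeness allows the series to be summed in $X$.

## 3. Criteria that approach the bounds

For the constructions we need one more assumption.

**Assumption A4.** The design points are the centres of the $\nu^d$ congruent subcubes of $\Omega$. The function $f$ is infinitely differentiable in the open cube $\Omega$, and $b^2(\lambda)\lesssim\lambda^p$ on the range in A3.

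Fix a closed cube $Q\subset\Omega$ with volume $|Q|>0$, and let $n_Q\sim|Q|n$ be the number of design points in it. Choose $\rho_0>0$ so that the closed $\rho_0$-neighbourhood $Q'$ of $Q$ lies in $\Omega$. Let $\varphi$ be smooth and compactly supported in the open unit ball, with $0\le\varphi\le1$ and $\varphi(0)=1$. Put
$$\varphi_{x,\rho}=\varphi\Big(\frac{\cdot-x}{\rho}\Big),\qquad \mu_{x,\rho}(g)=\int_\Omega g\,(-\Delta)^m\varphi_{x,\rho},\qquad \mu_x(g)=\lim_{\rho\to0}\mu_{x,\rho}(g).$$
For $\theta\ge0$ and $1<q<\infty$, define
$$\|g\|_{X_\theta}=\|g\|+\sup_{x\in Q,\ 0<\rho\le\rho_0}\rho^\theta|\mu_{x,\rho}(g)|,\qquad \|g\|_{Y_q}=\|g\|_{X_0}+\Big(\sum_{x\in Q}|\mu_x(g)|^q\Big)^{1/q}.\tag{5}$$
Each space consists of the functions with finite norm. For $Y_q$, the limit $\mu_x(g)$ is required to exist at every $x\in Q$.

The first norm is modelled on the description of Hölder–Zygmund spaces by local means (Triebel, 1992). For a univariate spline, $\mu_x(g)$ is, up to sign, the jump of $g^{(2m-1)}$ at $x$. Dierckx (1993) uses the squares of such jumps as a roughness penalty.

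**Theorem 3.** *Suppose that A1–A4 hold and $0<a\le a_0$. If $a>a_*$, let $X=X_\theta$ with $\theta=t_*-t(a)$. If $a\le a_*$, let $X=Y_q$ with $1/q=1-a/2-a/p$. Then $X$ is admissible, and*
$$R_X\lesssim n^{-a}\ln n,\qquad P_X\le\big(Cn^{-\Gamma(a)}\ln n\big)^{n_Q/2}.$$

**Proof.** See the Appendix.

Combining the three theorems gives the main result.

**Theorem 4.** *Under A1–A3, every admissible $X$ has $\alpha(X)\le a_0$, and $\gamma(X)\le\Gamma(\alpha(X))$ if $\alpha(X)>0$. If A4 also holds, then, for $0<a\le a_0$,*
$$\sup\{\gamma(X):X\text{ admissible},\ \alpha(X)\ge a\}=\Gamma(a).$$

**Proof.** See the Appendix.

Note that $\Gamma(a_0)=a_0$, which for $d=1$ is the exponent found by Lukas (2014, Theorem 3) for the prediction error. So no admissible norm improves on that exponent while retaining the optimal rate of convergence.

For cubic splines with $p=2$,
$$\Gamma(a)=8-a\quad(0<a\le 8/15),\qquad \Gamma(a)=\frac{(1-a)(8-a)}a\quad(8/15<a\le 8/9).$$
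As $a$ decreases from $8/9$ towards $8/15$, the best exponent rises from $8/9$ towards $98/15$. It then jumps to $112/15$.

**Remark 2.** Completeness cannot be omitted. Assume A1–A4 with $p=2$, take any $a\in(0,a_0]$ and $1/q=1-a$, and delete the supremum term from the norm of $Y_q$. The proof of Theorem 3 then gives $\alpha\ge a$ and $\gamma\ge|Q|(4m/d-a)$. For $a>a_*$ and $|Q|$ near 1, this exceeds $\Gamma(a)$. The same example shows that the exponent in Theorem 1 is sharp for every $a$ when $p=2$.

## 4. The Sobolev error in univariate and multivariate smoothing

The Sobolev error corresponds to $X=W$, with any of the equivalent norms on this space.

**Theorem 5.** *Suppose that A1 holds, the design is the grid in A4, and $0\ne f\in C_c^\infty(\Omega)$, so that $p=2$. Let $a_W=4m/(6m+d)$. Then*
$$R_W\asymp n^{-a_W},\qquad \ln P_W=-\frac n2\Big(\frac{2m}d+a_W\Big)\ln n+O(n).\tag{6}$$

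*(a) If $m>d$, every admissible $X$ with $\alpha(X)\ge\alpha(W)$ has $\gamma(X)\le\gamma(W)$. If moreover $R_X\asymp R_W$, then $P_X\ge e^{-Cn}P_W$ for all large $n$.*

*(b) If $m\le d$, there is an admissible $X$ with $\alpha(X)\ge\alpha(W)$ and $\gamma(X)>\gamma(W)$. The supremum of $\gamma(X)$ over such spaces is $4m/d-a_W$.*

**Proof.** See the Appendix.

For $d=1$, the exponent in (6) agrees with the one in the upper bound given by Theorems 3 and 4 of Lukas (2014) in his smoothest case. Some particular values are as follows.

| Estimator | $\alpha(W)$ | $\gamma(W)$ | Best exponent $\Gamma(a_W)$ |
|---|---|---|---|
| Linear spline, $d=1$, $m=1$ | $4/7$ | $18/7$ | $24/7$ |
| Cubic spline, $d=1$, $m=2$ | $8/13$ | $60/13$ | $60/13$ |
| Thin-plate, $d=2$, $m=2$ | $4/7$ | $18/7$ | $24/7$ |
| Thin-plate, $d=2$, $m=3$ | $3/5$ | $18/5$ | $18/5$ |
| Thin-plate, $d=3$, $m=2$ | $8/15$ | $28/15$ | $32/15$ |

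These comparisons are asymptotic. We make no claim about the behaviour of the norms (5) in small samples.

## Appendix

**Preliminaries.** Write $|v|_j$ for the Sobolev seminorm of order $j$ on $\Omega$. In the thin-plate case, $J(v)$ for $v\in W$ means the least penalty of an extension of $v$ to $\mathbb R^d$. By the extension theorem and the Poincaré inequality, $J(v)\asymp|v|_m^2$ in both cases.

If $v$ has compact support in $\Omega$, its minimal extension is by zero, so the bilinear form $J(g,v)$ is the usual integral over $\Omega$. The minimizing property of the interpolating spline gives
$$J(Sz,v)=\langle Kz,v\rangle_n,\qquad J(Sv)\le J(v)\qquad(v\in W).\tag{7}$$

Let $\tau_1\le\dots\le\tau_n$ be the eigenvalues of $K$. The first $M=\binom{m+d-1}{d}$ vanish and correspond to polynomials of degree below $m$. We use two known consequences of A2 (Utreras, 1988; for the first, see also Arcangéli et al., 2007):
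$$\|v\|^2\lesssim\|v\|_n^2+\nu^{-2m}J(v)\quad(v\in W),\qquad \tau_j\asymp j^{2m/d}\quad(M<j\le n).\tag{8}$$
Hence $\|Kz\|_n\lesssim\nu^{2m}\|z\|_n$ and $\|Sz\|\lesssim\|z\|_n$. With $\delta_j=(1+\lambda\tau_j)^{-1}$, comparison with integrals gives
$$\sum_j\delta_j^2\asymp\lambda^{-d/(2m)},\qquad \sum_j\tau_j\delta_j^2\asymp\lambda^{-1-d/(2m)}\qquad(\nu^{-2m}\le\lambda\le1).\tag{9}$$
Applying the Sobolev inequality on disjoint cubes of side $c/k$ that contain the design points, we also get
$$\|v\|_n^2\lesssim(k/\nu)^d\big(\|v\|^2+k^{-2m}J(v)\big)\qquad(k\ge\nu).\tag{10}$$

Let $L$ be the nonnegative self-adjoint operator in $L_2(\Omega)$ defined by $\langle Lu,v\rangle=J(u,v)$ for all $v\in W$. Its domain contains $C_c^\infty(\Omega)$, where $L=(-\Delta)^m$. Let $\Pi_0$ be its spectral projection for $[0,1]$, and $\Pi_j$ that for $(2^{2m(j-1)},2^{2mj}]$, $j\ge1$. Put $\omega_j=\min\{1,(\nu/2^j)^{t_*}\}$, and note that
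$$\sum_{j\ge0}2^{jt}\omega_j\lesssim\nu^t\qquad\text{for fixed }t\in(0,t_*).\tag{11}$$

**Lemma 1.** *Under A2, uniformly in $j$, in $z\in\mathbb R^n$ and in $u$ in the domain of $L$,*
$$\|Ku\|_n\lesssim\|Lu\|,\qquad J(u-Su)\lesssim\nu^{-2m}\|Lu\|^2,\tag{12}$$
$$\|\Pi_jSz\|\lesssim\omega_j\|z\|_n,\qquad \|\Pi_j(u-Su)\|\lesssim\omega_j\nu^{-2m}\|Lu\|.\tag{13}$$

**Proof.** By (7), $\langle Ku,z\rangle_n=\langle Lu,Sz\rangle\lesssim\|Lu\|\,\|z\|_n$, which gives the first bound.

Next we use the standard doubling argument (see Schaback, 1999). The function $e=u-Su$ vanishes on the design, so (7) and (8) give
$$J(e)=\langle Lu,e\rangle\lesssim\nu^{-m}\|Lu\|J(e)^{1/2}.$$
This proves (12), and also $\|e\|\lesssim\nu^{-2m}\|Lu\|$. Thus (13) holds when $2^j\le\nu$.

Let $2^j>\nu$. Take a unit vector $v$ in the range of $\Pi_j$, and let $w=L^{-1}v$ in that range. By (7), and (10) with $k=2^j$,
$$\langle Sz,v\rangle=J(Sz,w)=\langle Kz,w\rangle_n\lesssim(2^j/\nu)^{d/2}2^{-2mj}\|Kz\|_n=\omega_j\nu^{-2m}\|Kz\|_n.$$
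The first part of (13) follows. For the second, take $z=u$ and use (12), together with $\|\Pi_ju\|\lesssim2^{-2mj}\|Lu\|\le\omega_j\nu^{-2m}\|Lu\|$. □

**Proof of Remark 1.** For $j>M$ and $\lambda\le1$ we have $1-\delta_j\gtrsim\lambda$. Hence $b(\lambda)\gtrsim\lambda\min_g\|f-g\|_n$, where $g$ runs over polynomials of degree below $m$. If $f$ is not such a polynomial, (8) shows that this minimum is bounded away from zero for large $n$. If $f\in C_c^\infty(\Omega)$, then $b(\lambda)=\lambda\|AKf\|_n\lesssim\lambda$ by (12). □

**Lemma 2.** *Under A1–A3, $E\|f_\lambda-f\|^2\asymp ET(\lambda)$ uniformly for $\lambda\in[0,\infty]$. Every norm with $\|\cdot\|_X\gtrsim\|\cdot\|$ has $R_X\gtrsim n^{-a_0}$. If also $R_X\lesssim n^{-a}$, where $0<a\le a_0$, then any minimizer $\lambda_n$ of its risk satisfies $\lambda_n\lesssim n^{-a/p}$.*

**Proof.** Let $v_j$ be eigenvectors of $K$, orthonormal for $\langle\cdot,\cdot\rangle_n$, and let $B=SAf-f$. Then
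$$E\|f_\lambda-f\|^2=\|B\|^2+\frac{\sigma^2}n\sum_j\delta_j^2\|Sv_j\|^2,\qquad ET(\lambda)=\|B\|_n^2+\frac{\sigma^2}n\sum_j\delta_j^2.$$
We have $\|Sv_j\|\lesssim1$ for all $j$. By (10) and (8), $\|Sv_j\|\gtrsim1$ for $j\le cn$. Since $\delta_j$ is nonincreasing in $j$, the two variance terms have the same order, which is at least $1/n$.

Also $J(B)\le4J(f)$. By (8) and (10), each bias term is at most a constant times the other plus $O(\nu^{-2m})=o(1/n)$. This proves the first claim.

The bias in $ET(\lambda)$ increases with $\lambda$ and the variance decreases. At $\lambda=n^{-a_0/p}$, both are $\gtrsim n^{-a_0}$ by A3 and (9). Hence $R_X\gtrsim n^{-a_0}$. Finally, $b^2(\lambda_n)\lesssim R_X$, so the last claim follows from A3 and the monotonicity of $b^2$. □

**Lemma 3.** *Under A1–A3, for admissible $X$ and $V_X=E\|S\varepsilon\|_X^2$,*
$$P_X\ge\big(c\min\{1,R_X/V_X\}\big)^{n/2}.$$

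**Proof.** Let $A=A(\lambda_n)$ and
$$\mathcal C=\{z:\|Sz\|_X\le(\sqrt D-1)R_X^{1/2}\}.$$
Jensen's inequality gives $\|SAf-f\|_X\le R_X^{1/2}$, so $P_X\ge\Pr(y-Af\in\mathcal C)$. The set $\mathcal C$ is symmetric. Averaging the normal density at $z$ and $-z$ therefore gives
$$\Pr(y-Af\in\mathcal C)\ge e^{-nb^2(\lambda_n)/(2\sigma^2)}\Pr(\varepsilon\in\mathcal C)\ge e^{-Cn}\Pr(\varepsilon\in\mathcal C).$$
For $0<r\le1$, the density of $\varepsilon$ is at least $r^n$ times that of $r\varepsilon$. Take
$$r=\min\{1,(\sqrt D-1)(R_X/(2V_X))^{1/2}\}.$$
Markov's inequality gives $\Pr(r\varepsilon\in\mathcal C)\ge1/2$, and the result follows. □

**Proof of Theorem 1.** Use a Euclidean orthonormal eigenbasis of $K$, in which $f$ has coordinates $u_j$. The coordinates of $y$ are independent $N(u_j,\sigma^2)$, and those of $Ay$ are independent $N(\delta_ju_j,\delta_j^2\sigma^2)$. At the point $\delta_j(u_j+w)$, the ratio of the first density to the second is
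$$\delta_j\exp\Big(-\frac{(\delta_jw-(1-\delta_j)u_j)^2-w^2}{2\sigma^2}\Big).$$
The maximum over $w$ of the numerator in the exponent is
$$u_j^2\,\frac{1-\delta_j}{1+\delta_j}\le\frac{\lambda\tau_ju_j^2}2 .$$
Moreover, $\sum\tau_ju_j^2=nJ(Sf)\le nJ(f)$. So the density of $y$ is everywhere at least $\det A\,\exp(-n\lambda J(f)/(4\sigma^2))$ times that of $Ay$.

Markov's inequality gives $\Pr(\Lambda(Ay)\le D\,E\Lambda(Ay))\ge1-1/D$, and (3) follows. For the last statement, use $\det A\ge(1+C\lambda n^{2m/d})^{-n}$ and $a/p<2m/d$. □

**Proof of Theorem 2.** Here $d/2\le t<t_*$. Let $\xi$ be standard normal in $\mathbb R^n$.

We use the ideal property of Gaussian sums (see van Neerven, 2010). If $U:\mathbb R^N\to X$ and $G:\mathbb R^n\to\mathbb R^N$ are linear, and $\xi'$ is standard normal in $\mathbb R^N$, then
$$E\|UG\xi\|_X^2\le\|G\|_{\rm op}^2\,E\|U\xi'\|_X^2.\tag{14}$$
Operator norms refer to the Euclidean norm on $\mathbb R^n$ and $\mathbb R^N$. To verify (14), let $\|G\|_{\rm op}=1$. Then $\xi'$ is distributed as $G\xi$ plus an independent centred normal vector, and Jensen's inequality applies.

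Let $\mathcal B$ be the Banach space of linear maps $F:\mathbb R^n\to L_2(\Omega)$ with finite norm
$$\|F\|_{\mathcal B}=\sum_{j\ge0}2^{jt}\|\Pi_jF\|_{\rm op}.$$
For a large constant $H$, to be chosen, put
$$\nu_l=\lceil H2^{2sl/(da)}\rceil,\qquad N_l=\nu_l^d\qquad(l\ge0).$$
Since $2s>da$, we have $\nu_l\ge H2^l$. Let $S_l$, $K_l$ and $A_l$ be the operators for sample size $N_l$, with $A_l$ taken at the minimizer $\lambda_{N_l}$ of the risk in $X$. By Lemma 2,
$$\lambda_{N_l}\lesssim N_l^{-a/p}\le2^{-2ml}.$$

*Step 1: a bound for one frequency band.* For $u$ in the range of $\Pi_l$, (10) and (12) give
$$\|A_l^{-1}u\|_{N_l}\le\|u\|_{N_l}+\lambda_{N_l}\|K_lu\|_{N_l}\lesssim\|u\|.$$
So $G=A_l^{-1}\Pi_lF$ has $\|G\|_{\rm op}\lesssim N_l^{1/2}\|\Pi_lF\|_{\rm op}$.

By convexity of the squared norm and symmetry of the errors, removing the bias cannot increase the risk. Hence $E\|S_lA_l\xi'\|_X^2\lesssim N_l^{-a}$. Now (14), with $U=S_lA_l$, yields
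$$\big(E\|S_l\Pi_lF\xi\|_X^2\big)^{1/2}\lesssim N_l^{(1-a)/2}\|\Pi_lF\|_{\rm op}\le C_H2^{lt}\|\Pi_lF\|_{\rm op}.\tag{15}$$

*Step 2: an exact expansion.* Apply (13) and (11) at sample size $N_l$. This gives
$$\|(I-S_l)\Pi_lF\|_{\mathcal B}\le C\nu_l^{t-2m}2^{2ml}\|\Pi_lF\|_{\rm op}\le CH^{t-2m}2^{lt}\|\Pi_lF\|_{\rm op},$$
where $C$ is independent of $H$, $l$ and $n$. We can therefore fix $H$ so large that
$$\mathcal EF=\sum_l(I-S_l)\Pi_lF$$
defines an operator of norm at most $1/2$ on $\mathcal B$. For $F\in\mathcal B$, let $F'=(I-\mathcal E)^{-1}F$. Then $\|F'\|_{\mathcal B}\le2\|F\|_{\mathcal B}$ and
$$F=F'-\mathcal EF'=\sum_lS_l\Pi_lF',\tag{16}$$
with convergence in $\mathcal B$, and hence in operator norm.

*Step 3: summation in $X$.* By (15) and Minkowski's inequality,
$$E\Big(\sum_l\|S_l\Pi_lF'\xi\|_X\Big)^2\lesssim\|F\|_{\mathcal B}^2.$$
Since $X$ is complete, $\sum_lS_l\Pi_lF'\xi$ converges in $X$ almost surely. Since $X$ is continuously embedded in $L_2(\Omega)$, (16) identifies the sum as $F\xi$. Thus
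$$E\|F\xi\|_X^2\lesssim\|F\|_{\mathcal B}^2,$$
with a constant independent of $n$.

Finally, take $F=\sigma S$. By (13), $\|\Pi_jS\|_{\rm op}\lesssim n^{-1/2}\omega_j$, so (11) gives $\|F\|_{\mathcal B}\lesssim n^{-1/2}\nu^t$. This proves the first part of (4). The second follows from Lemma 3, because $R_Xn^{1-2t/d}\lesssim1$. □

**Lemma 4.** *Let the design be the grid in A4, let $f\in W\cap C^\infty(\Omega)$, and let $\lambda=h^{2m}$ with $1/\nu\le h\le1$. Then*
$$\sup_{x\in Q,\ \rho\le\rho_0}|\mu_{x,\rho}(SAf-f)|\lesssim\lambda+(\nu h)^{-m}+n^{-1}.\tag{17}$$
*If $f\in C_c^\infty(\Omega)$, then also $J(SAf-f)\lesssim\lambda^2+\nu^{-2m}$.*

**Proof.** For $v\in W$ with compact support, let $e(v)=n^{-1}\sum v(x_i)-\int v$. Expansion in a Fourier series and the Cauchy–Schwarz inequality give
$$|e(v)|\le\sum_{k\in\mathbb Z^d\setminus\{0\}}|\hat v(\nu k)|\lesssim\nu^{-m}|v|_m.\tag{18}$$

*Compactly supported $f$.* Let $u=Lf\in C_c^\infty(\Omega)$ and $w=Kf-u\in\mathbb R^n$. By (7) and (18),
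$$|\langle w,z\rangle_n|=|e(u\,Sz)|\lesssim\nu^{-m}\|(I+K)^{1/2}z\|_n.$$
Hence $\|(I+K)^{-1/2}w\|_n\lesssim\nu^{-m}$, and so
$$\|Aw\|_n\lesssim(\nu h)^{-m},\qquad \|K^{1/2}Aw\|_n\lesssim\nu^{-m}\lambda^{-1}.$$
Since $Af-f=-\lambda(Au+Aw)$, we obtain
$$J(SAf-Sf)^{1/2}\lesssim\lambda J(u)^{1/2}+\nu^{-m}.$$
Together with (12), this proves the last claim of the lemma.

Next, $KAf-u=-\lambda AKu+Aw$, so $\|KAf-u\|_n\lesssim\lambda+(\nu h)^{-m}$ by (12). By (7),
$$\mu_{x,\rho}(SAf-f)=\langle KAf-u,\varphi_{x,\rho}\rangle_n+e(u\varphi_{x,\rho}).$$
If $\rho<1/\nu$, both the sum and the integral in $e(u\varphi_{x,\rho})$ are $O(1/n)$. If $\rho\ge1/\nu$, the derivatives of $u\varphi_{x,\rho}$ of order $d+1$ have $L_1$ norm $O(1/\rho)$. The Fourier sum in (18) is then $O(\rho^{-1}\nu^{-d-1})=O(1/n)$. This proves (17) in this case.

*General $f$.* Choose $\chi\in C_c^\infty(\Omega)$ equal to 1 on an open set $U\supset Q'$. The first case applies to $\chi f$. It remains to show that $g=SA((1-\chi)f)$ satisfies $\mu_{x,\rho}(g)=O(\lambda)$. We use a Caccioppoli iteration.

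Let $[v]^2=\|v\|_n^2+\lambda J(v)$. By (8) and the interpolation inequality for derivatives, $h^j|v|_j\lesssim[v]$ for $0\le j\le m$. The spline $g$ satisfies
$$\langle g,v\rangle_n+\lambda J(g,v)=\langle(1-\chi)f,v\rangle_n\qquad(v\in W),\tag{19}$$
so $[g]\lesssim1$.

Let $\zeta\in C_c^\infty(U)$, and let $\zeta'$ be a smooth function equal to 1 near the support of $\zeta$. Taking $v=\zeta^2g$ in (19) gives
$$[\zeta g]^2=\lambda\{J(\zeta g)-J(g,\zeta^2g)\}\lesssim h^{2m}\sum_{\substack{i,j\le m\\ i+j<2m}}|\zeta'g|_i|\zeta'g|_j\lesssim h\,[\zeta'g]^2.$$
Here the terms with two derivatives of $g$ of order $m$ cancel in the Leibniz expansion.

Iterate with $8m$ fixed nested cutoffs, starting from $\zeta'\equiv1$ and ending with a cutoff $\zeta$ equal to 1 on $Q'$. This gives $[\zeta g]\lesssim\lambda^2$. By (19),
$$\mu_{x,\rho}(g)=-\lambda^{-1}\langle\zeta g,\varphi_{x,\rho}\rangle_n=O(\lambda).\qquad\square$$

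**Proof of Theorem 3.** For $Y_q$ put $\theta=0$. In this case $1<q<\infty$, since $a_*(1+2/p)<2$.

*Admissibility.* Each $\mu_{x,\rho}$ is continuous on $L_2(\Omega)$, so $X_\theta$ is complete. Convergence in $X_0$ is uniform in $\rho$, and so it preserves the existence of the limits $\mu_x$ and implies their convergence. Fatou's lemma then shows that $Y_q$ is complete. By (7),
$$\mu_{x,\rho}(Sz)=\langle Kz,\varphi_{x,\rho}\rangle_n,\qquad \mu_{x_i}(Sz)=(Kz)_i/n,\tag{20}$$
and $\mu_x(Sz)=0$ off the design. Hence both spaces contain the splines. They contain $f$ because it is smooth near $Q'$, which also gives $\mu_x(f)=0$.

*The risk.* Take $\lambda=h^{2m}=n^{-a/p}$ and $t=t(a)\ge d/2$. Then $\nu h\ge1$ and
$$(\nu h)^{-2m}\le n^{-1}h^{-d}\le n^{-1}h^{-2t}=n^{-a},\qquad\lambda^2\le n^{-a}.$$
By Lemma 2, A4 and (9), $E\|f_\lambda-f\|^2\lesssim n^{-a}$. By (17), the bias contributes $O(n^{-a/2})$ to the supremum in (5).

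The random part $\mu_{x,\rho}(SA\varepsilon)$ is centred normal with standard deviation $\sigma n^{-1/2}\|KA\varphi_{x,\rho}\|_n$. For any ball contained in $\Omega$, (12) gives
$$\|KA\varphi_{x,\rho}\|_n\lesssim\|L\varphi_{x,\rho}\|\lesssim\rho^{-t_*}.$$
For $\rho\le h$, the ball contains $O(nh^d)$ design points, so also
$$\|KA\varphi_{x,\rho}\|_n\le\lambda^{-1}\|\varphi_{x,\rho}\|_n\lesssim h^{-t_*}.$$
Since $0\le\theta<t_*$ and $t_*-\theta\le t$, the standard deviation of $\rho^\theta\mu_{x,\rho}(SA\varepsilon)$ is $O(n^{-1/2}h^{-t})=O(n^{-a/2})$.

We reduce the supremum to polynomially many variables. For $\rho<1/(2\nu)$, the support of $\varphi_{x,\rho}$ contains at most one design point $x_i$. The variable is then zero, or is dominated in absolute value by the one indexed by $(x_i,1/(2\nu))$.

For $\rho\ge1/(2\nu)$, the values $\rho^\theta\varphi_{x,\rho}(x_i)$ are $O(\nu)$-Lipschitz in $(x,\rho)$. Since $\|KA\|_{\rm op}\le\lambda^{-1}\le n$, restricting $(x,\rho)$ to a grid of mesh $n^{-3}$ changes the supremum by $O(\|\varepsilon\|_n/n)$. The usual bound for a maximum of normal variables now gives
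$$E\sup_{x,\rho}\rho^{2\theta}\mu_{x,\rho}(SA\varepsilon)^2\lesssim n^{-a}\ln n.$$

For $Y_q$ there is one more term. By (20), $\mu_{x_i}(f_\lambda-f)=r_i/(n\lambda)$, where $r=(I-A)y$. Each $r_i$ is normal with variance at most $\sigma^2$. The means are uniformly bounded, because $SAf-f$ is bounded in $W$ and hence in the maximum norm. The power mean and Jensen inequalities, with exponent $\max\{q,2\}$, give
$$E\Big(\sum_{x\in Q}|\mu_x(f_\lambda-f)|^q\Big)^{2/q}\lesssim n^{2/q}(n\lambda)^{-2}=n^{-a}.$$
Therefore $R_X\lesssim n^{-a}\ln n$ in both cases.

*The probability.* Let $K_Q$ be the principal submatrix of $K$ for the design points in $Q$. We first show that its least eigenvalue is $\gtrsim1$.

Let $z$ vanish outside $Q$, and let $g$ be its least squares polynomial of degree below $m$. By convergence of Riemann sums on a finite-dimensional space,
$$\|g\|_n^2\lesssim n^{-1}\sum_{x_i\notin Q}g(x_i)^2\le\|z-g\|_n^2.$$
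Hence $\|z\|_n^2\lesssim\|z-g\|_n^2\lesssim\langle Kz,z\rangle_n$, as claimed.

By interlacing, the $j$th smallest eigenvalue of $K_Q$ is also at least $\tau_j$. So (8) and Stirling's formula give
$$\det K_Q\ge(cn^{2m/d})^{n_Q}.$$

Conditionally on the errors outside $Q$, the vector $((Ky)_i)_{x_i\in Q}$ has density at most $(2\pi\sigma^2)^{-n_Q/2}/\det K_Q$. An $\ell_1$ ball of radius $n\eta$ in $\mathbb R^{n_Q}$ has volume $(2n\eta)^{n_Q}/n_Q!$. So, for any constants $c_i$ and any $\eta>0$,
$$\Pr\Big(n^{-1}\sum_{x_i\in Q}|(Ky)_i-c_i|\le\eta\Big)\le(C\eta^2n^{-4m/d})^{n_Q/2}.\tag{21}$$

Suppose that $\|Sy-f\|_X^2\le DR_X$. For $X_\theta$, apply (20) with $\rho=1/\nu$. The event in (21) then occurs with
$$c_i=n\mu_{x_i,1/\nu}(f),\qquad \eta=n\nu^\theta(DR_X)^{1/2}.$$
For $Y_q$, Hölder's inequality shows that it occurs with
$$c_i=0,\qquad \eta=n^{1-1/q}(DR_X)^{1/2}.$$
The corresponding values of $\eta^2n^{-4m/d}$ are $DR_Xn^{1-2t/d}$ and $DR_Xn^{a+2a/p-4m/d}$. Each is $O(n^{-\Gamma(a)}\ln n)$. □

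**Proof of Theorem 4.** Lemma 2 gives $\alpha=\alpha(X)\le a_0$. If $0<a'<\alpha$, then $R_X\lesssim n^{-a'}$. Lemma 2 and Theorem 1, with $\Lambda(z)=\|Sz-f\|_X^2$ and $\lambda=\lambda_n$, give
$$\gamma(X)\le4m/d-2a'/p.$$
If also $a'>a_*$, then (4) and (1) give
$$\gamma(X)\le\alpha-1+2t(a')/d.$$
Letting $a'\uparrow\alpha$, we obtain $\gamma(X)\le\Gamma(\alpha)$. Since $\Gamma$ is decreasing, the supremum in the theorem is at most $\Gamma(a)$.

Under A4, the spaces in Theorem 3 have $\alpha(X)\ge a$ and $\gamma(X)\ge|Q|\,\Gamma(a)$. Letting $|Q|\uparrow1$ completes the proof. □

**Proof of Theorem 5.** By Remark 1, A1–A4 hold with $p=2$. Also $\|g\|_W^2\asymp\|g\|^2+J(g)$ and
$$EJ(SA\varepsilon)=\sigma^2n^{-1}\sum_j\tau_j\delta_j^2.$$
Let $\lambda_W=n^{-2m/(6m+d)}$. By Lemmas 2 and 4 and (9), the risk at $\lambda_W$ is
$$O\big(\lambda_W^2+\nu^{-2m}+n^{-1}\lambda_W^{-1-d/(2m)}\big)=O(n^{-a_W}).$$
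For $\lambda\ge\lambda_W$ we have $b^2(\lambda)\gtrsim n^{-a_W}$. For $\lambda\le\lambda_W$ we have $EJ(SA\varepsilon)\gtrsim n^{-a_W}$. Hence $R_W\asymp n^{-a_W}$.

Since $V_W\lesssim n^{2m/d}$, Lemma 3 gives the lower bound for $P_W$ in (6). For the upper bound, note that $f_0-f$ interpolates $\varepsilon$. So, by (7),
$$J(f_0-f)\ge J(S\varepsilon)=\sigma^2n^{-1}\sum_{j>M}\tau_j\xi_j^2,$$
with independent standard normal $\xi_j$. Thus $P_W$ is at most the Gaussian measure of the ellipsoid $\sum_{j>M}\tau_j\xi_j^2\le CnR_W$. Bounding the density by its maximum, and using (8) and Stirling's formula, we get
$$P_W\le\big(CR_Wn^{-2m/d}\big)^{(n-M)/2}.$$
This proves (6).

Finally, $t(a_W)=m+d/2$, which is less than $t_*$ exactly when $m>d$. In that case $a_W>a_*$ and $\Gamma(a_W)=2m/d+a_W=\gamma(W)$, so (a) follows from Theorems 2 and 4.

If $m\le d$, then $a_W\le a_*$ and
$$\Gamma(a_W)-\gamma(W)=\frac{2m}d-2a_W=\frac{6m(2m-d)}{d(6m+d)}>0.$$
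So (b) follows from Theorem 4. □
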